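# A Square-Root Law for Graphical Models with Sparse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian graphical models whose precision matrix has $k$ non-zero off-diagonal entries and whose covariance matrix has at most $s$ non-zero entries per row. On this class, the elementary estimator of Yang, Lozano and Ravikumar has squared Frobenius error of order $k\log p/n$, which is the optimal rate when only the precision matrix is sparse. We show that the two assumptions together permit a faster rate. Under the same conditions, a constrained likelihood estimator achieves $(\sqrt{kp}\,\log p+ps\log s)/n$, and no estimator can improve the first term. Thus, for $s$ bounded or growing slowly with $p$, the minimax rate depends on the *square root* of the average degree. The reason is a structural property of positive definite matrices with sparse inverses: their graphs can be rebuilt from $O(\sqrt{kp})$ edges and a list of short cycles.

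## 1 Introduction

A high-dimensional Gaussian distribution can be sparse in two ways. Zeros in the precision matrix $\Theta$ express conditional independence and define a Gaussian Markov random field. Zeros in the covariance matrix $\Sigma=\Theta^{-1}$ express marginal independence. Either kind of sparsity makes estimation possible when the number of variables $p$ exceeds the sample size $n$.

Each assumption is well understood on its own. If $\Theta$ has $k\ge p$ non-zero off-diagonal entries, $\ell_1$-regularized likelihood attains squared Frobenius error of order $k\log p/n$ [2, 3], and this order is minimax [4]. Thresholding gives the analogous rate for sparse $\Sigma$ [5], again with matching lower bounds [6, 7]. In both theories, every non-zero entry costs a factor $\log p$ because its position is unknown. Yang, Lozano and Ravikumar [1] obtained the rate $k\log p/n$ in closed form, by thresholding the sample covariance, inverting it, and thresholding again. Their guarantee assumes *both* kinds of sparsity, while the benchmark that it matches assumes only one.

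This suggests a question: *"If a covariance matrix and its inverse are both sparse, must we still pay $\log p$ for every edge?"* We show that we need not. With $d=k/p$ the average degree, only about $\sqrt d$ edges per vertex carry this cost, and $\sqrt d$ is the right order.

The main idea is to use the cancellations in $\Theta\Sigma=I$. Suppose that part of the graph has been revealed. A column of $\Sigma$ then falls into pieces whose relative positions are not yet known. If $\Theta$ maps every piece to a vector of large support, there are many cancellations, and locating the pieces reveals many other edges. Otherwise, some piece is cheap to process. We show that the cheap pieces are mutually orthogonal in the inner product defined by $\Theta$, so there are at most $p$ of them. Balancing the two cases gives the square root.

## 2 Background and Problem Setup

We observe $n$ independent samples $X^{(i)}\sim N(0,\Sigma^*)$, and write $\Theta^*=(\Sigma^*)^{-1}$ and $S=\frac1n\sum_iX^{(i)}X^{(i)\top}$. We use $\|\cdot\|_\infty$ for the largest absolute entry, $|||\cdot|||_\infty$ for the largest absolute row sum, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letters $c,C$ denote positive universal constants.

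### 2.1 Doubly Sparse Graphical Models

The Gaussian guarantee of [1] imposes three conditions on $\Theta\succ0$ and $\Sigma=\Theta^{-1}$.

**(C-Sparsity)** $\Theta$ has at most $k$ non-zero off-diagonal entries.

**(C-MinInf$\Sigma$)** $|||\Theta|||_\infty\le\kappa$.

**(C-Sparse$\Sigma$)** $\max_i\Sigma_{ii}\le D$ and $\max_j\sum_i|\Sigma_{ij}|^q\le s$, where $0\le q<1$ and $0^0=0$.

Their further condition $\|\Sigma w\|_\infty\ge\kappa_2\|w\|_\infty$ then holds with $\kappa_2=1/\kappa$. Let $\mathcal G_q(k,s)$ be the resulting class of precision matrices. For $n$ sufficiently large, Corollary 1 of [1] bounds the squared Frobenius error of their estimator, Elem-GGM, by a multiple of $k\log(\max\{n,p\})/n$.

We mainly consider $q=0$. Let $\mathcal D(k,s)\supseteq\mathcal G_0(k,s)$ consist of all $\Theta\succ0$ that satisfy (C-Sparsity) and whose inverse has at most $s$ non-zero entries per row. Throughout, $k$ and $s$ are integers with
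$$2\le s\le p,\qquad 1\le d:=k/p\le s-1 .$$
Two examples show what this class contains.

**Block-diagonal Models.** Split the variables into independent groups of size at most $s$. There are at most $p^p$ partitions, so the unknown grouping costs $\log p$ per variable.

**Two-layer Networks.** Let $X_2=BX_1+\xi$, where $X_1$ and $\xi$ are independent standard Gaussian vectors. Then
$$\Theta=\begin{pmatrix}I+B^\top B&-B^\top\\-B&I\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I&B^\top\\B&I+BB^\top\end{pmatrix}.\tag{1}$$
If $B$ has $K$ non-zero entries in each row and column, both matrices have at most $K^2$ non-zero off-diagonal entries per row. The support of $B$ is otherwise arbitrary. With $K\approx\sqrt d$, it costs about $\sqrt d\log p$ per variable.

We will show that no other construction has a larger coefficient of $\log p$, up to a constant factor.

## 3 The Graphs of Doubly Sparse Models

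For $\Theta\in\mathcal D(k,s)$, put
$$N_i=\{a:\Theta_{ia}\ne0\},\qquad T_j=\{a:\Sigma_{aj}\ne0\}.$$
Note that $i\in N_i$ and $j\in T_j$. For $U\subseteq[p]$, let $G_U$ be the graph on $U$ that joins $a\ne b$ whenever $\Theta_{ab}\ne0$ or $\Sigma_{ab}\ne0$. The set $U$ serves only to discard vertices of very high degree, and the reader may first take $U=[p]$.

A *walk* of length $\ell$ is a sequence $(v_0,\dots,v_\ell)$ whose consecutive terms are equal or adjacent. It is *closed* if $v_0=v_\ell$. A walk is *derived* from a list of walks if it can be obtained from the listed walks and the one-point walks by repeated use of the following operations:

- reversal;
- concatenation at a common endpoint;
- inserting or deleting a pause, $(v)\leftrightarrow(v,v)$, or a backtrack, $(v)\leftrightarrow(v,w,v)$.

**Theorem 1.** *(A) For every $\Theta\in\mathcal D(k,s)$ and $U\subseteq[p]$, there is a list of walks in $G_U$ consisting of at most $\sqrt{8kp}$ single edges and at most $k+ps$ closed walks of length at most six, from which every walk $(j,a)$ with $a\in T_j\subseteq U$ is derived.*

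*(B) The number $N(k,s)$ of distinct supports of matrices in $\mathcal D(k,s)$ satisfies*
$$\log N(k,s)\le CH,\qquad H:=\sqrt{kp}\,\log p+ps\log s .$$

**Remarks.** Theorem 1 needs no bounds on eigenvalues or entries. The coefficient of $\log p$ does not depend on $s$, so any fixed bound on the sparsity of $\Sigma$ reduces it from $k$ to $\sqrt{kp}$.

Positive definiteness is essential. For any symmetric $A$,
$$\begin{pmatrix}A&I\\I&0\end{pmatrix}^{-1}=\begin{pmatrix}0&I\\I&-A\end{pmatrix},$$
so indefinite matrices with sparse inverses can encode an arbitrary sparse graph on $p/2$ vertices.

## 4 Estimation of Doubly Sparse Gaussian Graphical Models

To use Theorem 1, we maximize the likelihood under both sparsity constraints:

**DS-MLE Estimation:**
$$\underset{\Theta\in\mathcal G_0(k,s)}{\text{minimize}}\ \ \langle\Theta,S\rangle-\log\det\Theta\qquad\text{s.t. }\ \|\Theta^{-1}-S\|_\infty\le\nu .\tag{2}$$
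The feasible set is compact. If it is empty, we set $\widehat\Theta=I$.

### 4.1 Convergence Rates for DS-MLE

**Corollary 1.** *Let $\Theta^*\in\mathcal G_0(k,s)$ and $n\ge(56\kappa Ds)^2\log p$, and set $\nu=7D\sqrt{\log p/n}$. With probability at least $1-3/p$, problem (2) is feasible and every solution satisfies*
$$\|\widehat\Theta-\Theta^*\|_F^2\le C\kappa^2\,\frac{\sqrt{kp}\,\log p+ps\log s}{n},\qquad\|\widehat\Theta-\Theta^*\|_\infty\le14\kappa^2D\sqrt{\frac{\log p}{n}} .$$

The requirement $n\gtrsim s^2\log p$ also appears in the proof of Corollary 1 of [1] when $q=0$. Hence DS-MLE retains the entrywise rate of Elem-GGM under the same conditions. When $s\asymp d$, its Frobenius rate is better by an unbounded factor whenever $d\to\infty$ and $d=p^{o(1)}$.

The gain carries over to edge recovery. Suppose that $\kappa$ is bounded, $s\asymp d$, and $\Theta^*$ has $k$ off-diagonal entries of magnitude at least $\beta$. Thresholding $\widehat\Theta$ at $\beta/2$ misclassifies at most $4\|\widehat\Theta-\Theta^*\|_F^2/\beta^2$ off-diagonal entries. This is $o(k)$ once $n\beta^2\gg d^{-1/2}\log p+\log s$. Almost the whole graph can therefore be recovered with edges far below the usual threshold $\sqrt{\log p/n}$.

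For density estimation, we need neither eigenvalue conditions nor exact membership in the model.

**Corollary 2.** *Let $\mathcal F$ be the set of centered Gaussian densities with precision matrix in $\mathcal D(k,s)$. There is an estimator $\widehat f$ such that, given $n$ samples from any density $f$,*
$$\mathbb E\,\mathrm{TV}(\widehat f,f)\le3\inf_{g\in\mathcal F}\mathrm{TV}(g,f)+C\sqrt{H/n}.$$

**Comparison with related work.** The best earlier bounds that we know for these classes are of order $k\log p/n$ in squared Frobenius norm [1, 4] and $\sqrt{k\log p/n}$ in total variation [12]. MacNamara, Schlögl and Botev [8] proposed doubly sparse maximum likelihood for a known chordal pattern, and left the unknown pattern for future work. Boege et al. [9] studied the geometry of the model defined by a given pair of patterns. The connectivity observation at the end of Appendix A is related to their decomposition theorem. Strang [10] studied banded matrices with banded inverses, and Gupta et al. [11] bounded from below the number of non-zero entries in an irreducible positive definite matrix and its inverse. We know of no earlier count of the possible patterns, or minimax rate under both assumptions.

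Describing a graph by generators and short relations is a standard device of combinatorial group theory, and is close to Elek's combinatorial cost [13]. The steps from counting to risk bounds are also standard. The new ingredient is the bound $\sqrt{8kp}$ in Theorem 1.

## 5 Lower Bounds

**Theorem 2.** *Let $\kappa,D\ge2$, let $p$ exceed a universal constant, and let $\widetilde\Theta$ be any estimator.*

*(A) If $n\ge s^2\log p$, there is $\Theta^*\in\mathcal G_0(k,s)$ under which, with probability at least $1/2$,*
$$\|\widetilde\Theta-\Theta^*\|_F^2\ge c\,\frac{\sqrt{kp}\,\log p+k\log(es/d)}{n}.$$

*(B) If $0<q<1$, $d\le\sqrt p$ and $n\ge(2d)^{2/q}\log p$, there is $\Theta^*\in\mathcal G_q(k,s)$ under which $\|\widetilde\Theta-\Theta^*\|_F^2\ge ck\log p/n$ with probability at least $1/2$.*

Fix $\kappa,D\ge2$ and take $n$ as in Corollary 1. Together, Corollary 1 and Theorem 2(A) show that the minimax rate over $\mathcal G_0(k,s)$, in probability, is
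$$\boxed{\ \frac{p\sqrt d\,\log p}{n}\qquad\text{whenever }\ s\log s\lesssim\sqrt d\,\log p .\ }$$
For $s\asymp d$, this covers all degrees up to order $(\log p/\log\log p)^2$. Part (B) shows that the gain comes from exact zeros. For each $q>0$, the rate of [1] is optimal in the stated range, provided $n$ is at most polynomial in $p$.

**The error of Elem-GGM.** At $q=0$, the difference from [1] is not an artifact of their analysis. Let $\eta=\sqrt{\log p/n}\le1/(2s)$ and $\Theta^*=I+\eta A$, where $A$ is the adjacency matrix of as many disjoint cliques of size $\lfloor d\rfloor+1$ as fit in $[p]$. Then $1\le\Sigma^*_{ii}\le2$, and $|\Sigma^*_{ij}|\le2\eta$ for $i\ne j$. By Lemma 1 below, all off-diagonal entries of $S$ have magnitude at most $16\eta$ with probability at least $1-2/p$. The threshold prescribed in [1] exceeds $70\eta$. So Elem-GGM returns no edges, and its squared error is at least $k\log p/(4n)$.

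**Remarks.** Outside the boxed range, we have not matched the second terms of the upper and lower bounds. For $s\asymp d$, the bounds differ by at most a factor of order $\log s$. Also, (2) is a combinatorial search, and we do not know whether its rate can be attained in polynomial time.

# Appendix

## A Proof of Theorem 1

### A.1 Part (A)

We build the list in steps, starting from the empty list. For $v\in U$ and $a,b\in B_v:=(N_v\cup T_v)\cap U$, write $a\sim_vb$ if $(a,v,b)$ is derived from the current list. This is an equivalence relation on $B_v$. For transitivity, note that $(a,v,b,v,b')$ reduces to $(a,v,b')$. As the list grows, classes can only merge.

**Saturation.** At the start and after every step, we repeatedly add any closed walk of length at most six whose addition merges two classes of some $\sim_v$. The total number of classes is initially at most
$$\sum_v|B_v|\le\sum_v\big(|N_v|-1+|T_v|\big)\le k+ps .$$
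So at most $k+ps$ closed walks are added during the whole construction. A saturated list has the following property:

> $(*)$ If $a,b\in B_v$ are joined by a derived walk of length at most four, then $a\sim_vb$.

Indeed, let $\gamma$ be such a walk from $a$ to $b$. Following $(a,v,b)$ by the reverse of $\gamma$ gives a closed walk of length at most six. Adding it would make $(a,v,b)$ derived, by concatenation with $\gamma$. By saturation, this cannot merge two classes.

**The steps.** Set $t=\sqrt{2k/p}$ and $J=\{j:T_j\subseteq U\}\subseteq U$. Define
$$\Phi=\sum_{i\in U}\Big(\#\{\text{classes of }\sim_i\text{ that meet }N_i\}-1\Big).$$
Then $0\le\Phi\le k$, and $\Phi$ never increases.

If each $T_j$ with $j\in J$ lies in a single class of $\sim_j$, we stop. In that case $(j,j,a)$, and hence $(j,a)$, is derived for all $j\in J$ and $a\in T_j$.

Otherwise, choose $j\in J$ for which $\sim_j$ splits $T_j$ into pieces $P_0,P_1,\dots,P_m$, with $m\ge1$ and $j\in P_0$. Let $u_r$ be the vector that agrees with $\Sigma e_j$ on $P_r$ and vanishes elsewhere. Put
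$$Q_r=\{i\in U:(\Theta u_r)_i\ne0\}.$$
If $i\in Q_r$, then $N_i$ meets $P_r$. Moreover,
$$\sum_{r=0}^m\Theta u_r=e_j.\tag{3}$$

**Case 1: $|Q_r|\ge t+1$ for every $r\ge1$.** For each $r\ge1$, add one edge from $j$ to a point of $P_r$, and then saturate. Now $T_j$ lies in a single class of $\sim_j$.

For $i\in U\setminus\{j\}$, let $m_i$ be the number of $r\in\{0,\dots,m\}$ with $i\in Q_r$. By (3), $m_i\ne1$. For each such $r$, pick a point of $N_i\cap P_r$.

Before the step, these $m_i$ points were in different classes of $\sim_i$, since $a\sim_ib$ would imply $a\sim_jb$ by $(*)$. After the step they are equivalent under $\sim_j$, and hence under $\sim_i$, again by $(*)$. Therefore $\Phi$ decreases by at least
$$\sum_{i\ne j}(m_i-1)_+\ \ge\ \frac12\sum_{i\ne j}m_i\ \ge\ \frac12\sum_{r=1}^m(|Q_r|-1)\ \ge\ \frac{mt}2 .$$
The step added $m$ edges. Consequently, all steps of this kind together add at most $2k/t$ edges.

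**Case 2: $|Q_r|<t+1$ for some $r\ge1$.** Fix such an $r$. For every $i\in Q_r\setminus P_r$, add one edge from $i$ to a point of $N_i\cap P_r$, and then saturate. Since $u_r^\top\Theta u_r>0$, the set $Q_r$ meets $P_r$, so fewer than $t$ edges are added.

Record the vector $u_r$ and the set $Z=P_r\cup Q_r$. From now on, any two points of $Z$ are joined by a derived walk of length at most four. This walk has the form $(i,a,j,a',i')$ with $a,a'\in P_r$.

We claim that $u_r^\top\Theta w=0$ for every vector $w$ recorded at an earlier step. Let $Z'$ be the set recorded with $w$. It contains the support of $w$, and every point of $U$ in the support of $\Theta w$. Apply $(*)$ at the beginning of the current step. It shows that $Z'\cap T_j$ is contained in one of $P_0,\dots,P_m$. Since $T_j\subseteq U$, there are two possibilities.

- If $Z'\cap P_r=\emptyset$, then $u_r$ and $\Theta w$ have disjoint supports.
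- Otherwise $Z'\cap T_j\subseteq P_r$. Then $\Theta w$ vanishes on all the other pieces, and $j\notin Z'$ because $j\in P_0$. Thus
$$u_r^\top\Theta w=(\Sigma e_j)^\top\Theta w=w_j=0 .$$

This proves the claim. The recorded vectors are non-zero and pairwise orthogonal for the inner product defined by $\Theta\succ0$. So Case 2 occurs at most $p$ times, and adds at most $pt$ edges in total.

Both cases occur finitely often, so the construction stops. The number of listed edges is at most $2k/t+pt=\sqrt{8kp}$. ∎

### A.2 Part (B)

We give a short description that determines the support of $\Sigma$, and then count the compatible supports of $\Theta$.

**Removing high degrees.** Take $U=\{i:|N_i|\le s^3\}$ and $J=\{j:T_j\subseteq U\}$. At most $k/s^3\le p/s^2$ vertices lie outside $U$. By symmetry of $\Sigma$, each belongs to at most $s$ of the sets $T_j$. Hence at most $p/s$ indices lie outside $J$, and $\sum_{j\notin J}|T_j|\le p$.

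**The description.** The graph $G_U$ has maximum degree less than $2s^3$. Color its edges greedily with colors $1,\dots,\chi-1$, where $\chi=4s^3$, so that edges sharing a vertex have different colors. Give pauses the color $0$.

Let $\pi_\alpha$ be the permutation of $[p]$ that swaps the ends of each edge of color $\alpha$ and fixes all other points. Each $\pi_\alpha$ is an involution, and $\pi_0$ is the identity. The endpoint of a walk is obtained from its start by applying these permutations along its sequence of colors.

Take the list from part (A), padding each closed walk with pauses to length six. The description consists of:

1. the pairs $(j,a)$ with $j\notin J$ and $a\in T_j$, which also determine $J$;
2. the pairs $(j,\alpha)$ with $j\in J$ and $\alpha$ the color of $(j,a)$ for some $a\in T_j$;
3. the start and color sequence of each listed closed walk;
4. the two ends and the color of each listed edge.

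**The description determines the support of $\Sigma$.** Suppose that $\Theta'$ has the same description as $\Theta$, and let $\pi'_\alpha$ and $T'_j$ be its permutations and covariance supports. Call a walk in the graph $G_U$ of $\Theta$ *consistent* if applying the $\pi'_\alpha$ along its color sequence takes its start to its end.

The listed walks are consistent, by items 3 and 4. Consistency is preserved by reversal, concatenation, and insertion or deletion of pauses and backtracks, because each $\pi'_\alpha$ is an involution and $\pi'_0$ is the identity. Thus every derived walk is consistent.

By part (A), $\pi'_\alpha(j)=\pi_\alpha(j)$ for every pair in item 2. Hence $T'_j=T_j$ for $j\in J$. Item 1 gives the remaining columns.

**Counting descriptions.** Item 1 has at most $(p^2+1)^p$ values, and item 4 has at most $(p^2\chi+1)^{\sqrt{8kp}}$. Since $s\le p\le k$, the logarithm of their product is $O(\sqrt{kp}\log p)$.

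Item 2 is a set of at most $ps$ elements chosen from $p\chi$. Item 3 is a set of at most $2ps$ elements chosen from $p\chi^6$. For $1\le m\le M$, an $M$-element set has at most $(eM/m)^m$ subsets of size at most $m$. So these two items contribute $O(ps\log s)$ to the logarithm.

**From $\Sigma$ to $\Theta$.** Each $N_i$ induces a connected subgraph of the graph of $\Sigma$. Indeed, suppose that a component $Y$ of this subgraph does not contain $i$. The rows indexed by $Y$ in $\Sigma\Theta e_i=e_i$ give $\Sigma_{YY}\Theta_{Yi}=0$. Since $\Sigma_{YY}\succ0$, this contradicts $Y\subseteq N_i$.

Thus $N_i$ is the vertex set of a walk of length $2(|N_i|-1)$ from $i$ in the graph of $\Sigma$, obtained by traversing a spanning tree. There are at most $\binom{k+p}{p}\le2^{k+p}$ choices for the sizes $|N_i|$, and then at most $s^{2k}$ choices for these walks. Since $k\le ps$, this adds $O(ps\log s)$ to the logarithm of the count. ∎

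## B Useful Lemmas

**Lemma 1** (Gaussian quadratic forms; cf. [14]). *Let $W=\Theta^{*1/2}S\,\Theta^{*1/2}-I$. For symmetric $A$ and $x>0$, put*
$$\|A\|_{(x)}=2\|A\|_F\sqrt{x/n}+2\|A\|_{\rm op}\,x/n .$$
*Then $\mathbb P(|\langle A,W\rangle|>\|A\|_{(x)})\le2e^{-x}$. In particular, if $\max_i\Sigma^*_{ii}\le D$ and $n\ge3\log p$, then $\|S-\Sigma^*\|_\infty\le7D\sqrt{\log p/n}$ with probability at least $1-2/p$.*

*Proof.* A standard normal $g$ satisfies $\log\mathbb Ee^{y(g^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$. Diagonalizing $A$ gives
$$\log\mathbb Ee^{\pm\lambda n\langle A,W\rangle}\le\frac{n\lambda^2\|A\|_F^2}{1-2\lambda\|A\|_{\rm op}}\qquad\text{for }0\le2\lambda\|A\|_{\rm op}<1,$$
and Chernoff's bound gives the first claim. For the second, take $A=\frac12\Sigma^{*1/2}(e_ie_j^\top+e_je_i^\top)\Sigma^{*1/2}$, which has $\|A\|_F\le D$. Set $x=3\log p$ and sum over the entries. ∎

For the lower bounds, fix integers $K\ge1$ and $r\ge900$ with $2Kr\le p$, and put $h=\lfloor p/(2Kr)\rfloor$. Let $\mathcal P$ be the set of block-diagonal matrices with $h$ blocks, each block being a $K\times K$ array of $r\times r$ permutation matrices. Each $P\in\mathcal P$ has $K$ ones in every row and column. With $\eta^2=\log r/(32n)$ and $B=\eta P$, define
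$$\Theta^{(1)}_P=\begin{pmatrix}I+B^\top B&-B^\top\\-B&I\end{pmatrix},\qquad\Theta^{(2)}_P=\begin{pmatrix}I&-B^\top\\-B&I\end{pmatrix},$$
padded with an identity block to size $p$.

**Lemma 2.** *Suppose $K\eta\le1/2$. All these matrices are positive definite, with $|||\Theta|||_\infty\le2$ and $|||\Theta^{-1}|||_\infty\le2$. For either family and any estimator, there is a member of the family under which the squared Frobenius error is at least $Kp\log r/(256n)$ with probability at least $1/2$.*

*Proof.* The first claim follows from (1) for the first family, and from the Neumann series for the second.

Each $P$ has $L=hK^2r\ge Kp/4$ ones, and $|\mathcal P|=(r!)^{hK^2}\ge(r/e)^L$. At most $2^Lr^{L/2}$ members share at least $L/2$ ones with a given member. Greedy selection therefore yields
$$M\ge\big(\sqrt r/(2e)\big)^L\ge r^{L/4}$$
members with pairwise $\|P-P'\|_F^2\ge L$. In either family, the corresponding precision matrices have pairwise squared distance at least $2L\eta^2$.

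For the first family, the Kullback–Leibler divergence of one observation from $N(0,I)$ is $\frac12\|B\|_F^2$. For the second, write the eigenvalues as $1+\delta_i$, with $|\delta_i|\le1/2$. The divergence is
$$\frac12\sum_i\Big(\log(1+\delta_i)-\frac{\delta_i}{1+\delta_i}\Big)\le\sum_i\delta_i^2=2\|B\|_F^2 .$$
In both cases, the divergence for $n$ observations is at most $2nL\eta^2\le\frac14\log M$.

By Fano's inequality, every test among the $M$ members has average error probability at least $3/4-\log2/\log M\ge1/2$. Consider the test that selects the member nearest to the estimator. When it errs, the squared error of the estimator is at least $L\eta^2/2\ge Kp\log r/(256n)$. ∎

## C Proof of Corollary 1

Note that $\kappa D\ge\Theta^*_{ii}\Sigma^*_{ii}\ge1$, so $n\ge3\log p$. By Lemma 1, $\Theta^*$ is feasible for (2) with probability at least $1-2/p$. We work on this event, and write $\widehat\Sigma=\widehat\Theta^{-1}$.

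We have $\|\widehat\Sigma-\Sigma^*\|_\infty\le2\nu$. The identity $\widehat\Theta-\Theta^*=\widehat\Theta(\Sigma^*-\widehat\Sigma)\Theta^*$ then gives the entrywise bound $2\kappa^2\nu$.

The matrix $\widehat\Sigma-\Sigma^*$ has at most $2s$ non-zero entries per row, so its spectral norm is at most $4s\nu\le1/(2\kappa)$. Since $\|\Theta^*\|_{\rm op}\le\kappa$, the eigenvalues of $\Theta^{*1/2}\widehat\Sigma\Theta^{*1/2}$ lie in $[1/2,3/2]$. The inverse of this matrix is $I+\widehat A$, where
$$\widehat A=\Sigma^{*1/2}(\widehat\Theta-\Theta^*)\Sigma^{*1/2}.$$
Hence $\|\widehat A\|_{\rm op}\le1$. Optimality of $\widehat\Theta$, together with $a-\log(1+a)\ge a^2/4$ on $(-1,1]$, gives
$$\tfrac14\|\widehat A\|_F^2\le\operatorname{tr}\widehat A-\log\det(I+\widehat A)\le-\langle\widehat A,W\rangle.\tag{4}$$

For each of the $N(k,s)$ possible supports $E$, define
$$V_E=\{\Sigma^{*1/2}M\Sigma^{*1/2}:\ M=M^\top,\ \operatorname{supp}M\subseteq E\cup\operatorname{supp}\Theta^*\}.$$
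Each of these spaces has dimension at most $k+p$, and one of them contains $\widehat A$. Set
$$x=\log\big(2p\,5^{k+p}N(k,s)\big).$$
By Theorem 1, $x\le CH$.

In the norm $\|\cdot\|_{(x)}$, the unit sphere of $V_E$ has a $1/2$-net of size at most $5^{k+p}$. By Lemma 1, with probability at least $1-1/p$, we have $|\langle A,W\rangle|\le1$ on all these nets. On that event, $|\langle A,W\rangle|\le2\|A\|_{(x)}$ throughout every $V_E$. Combining this with (4) yields
$$\|\widehat A\|_F^2\le16\|\widehat A\|_F\sqrt{x/n}+16x/n .$$
Therefore $\|\widehat A\|_F\le17\sqrt{x/n}$. Finally, $\|\widehat\Theta-\Theta^*\|_F\le\kappa\|\widehat A\|_F$. ∎

## D Proof of Corollary 2

We use the guarantee for Yatracos' minimum distance estimator [15, Chapters 6 and 8]: if the sets $\{y:g(y)>g'(y)\}$, for $g,g'\in\mathcal F$, have VC dimension at most $v$, then
$$\mathbb E\,\mathrm{TV}(\widehat f,f)\le3\inf_{g\in\mathcal F}\mathrm{TV}(g,f)+C\sqrt{v/n}.$$

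As in [12], for a fixed pair of supports these are positivity sets of a vector space of quadratic polynomials. That space has dimension at most $v_0=k+p+1$, so the sets have VC dimension at most $v_0$. If the whole class shatters $v\ge v_0$ points, Sauer's lemma gives
$$2^v\le N(k,s)^2(ev/v_0)^{v_0}.$$
Thus $v=O(v_0+\log N(k,s))=O(H)$, by Theorem 1. ∎

## E Proof of Theorem 2

We apply Lemma 2 three times. In each application, $\eta^2\le\log p/(32n)$, and the assumed sample size ensures $K\eta\le1/2$. The conditions involving $\kappa$ and $D$ then follow from the lemma, so only sparsity needs to be checked.

**Part (A), first term.** Use $\Theta^{(1)}$ with $K=\lfloor\sqrt d\rfloor$ and $r=\lfloor p/(2K)\rfloor\ge\sqrt p/4$. By (1), each row of $\Theta$ and of $\Sigma$ has at most $K^2\le d\le s-1$ non-zero off-diagonal entries. So the family lies in $\mathcal G_0(k,s)$, and Lemma 2 gives $c\sqrt{kp}\log p/n$.

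**Part (A), second term.** If $s<1800$, then $k\log(es/d)\le ps$ is dominated by the first term. Otherwise, use $\Theta^{(2)}$ with
$$K=\min\{\lfloor d\rfloor,\lfloor s/1800\rfloor\},\qquad r=\lfloor s/(2K)\rfloor .$$
The variables split into independent groups of size at most $2Kr\le s$, and $\Theta$ has at most $pK\le k$ non-zero off-diagonal entries. So the family lies in $\mathcal G_0(k,s)$. Since $K\ge cd$ and $r\ge\max\{900,s/(4d)\}$, Lemma 2 gives $ck\log(es/d)/n$. The larger of the two lower bounds is at least half their sum.

**Part (B).** Use $\Theta^{(2)}$ with $K=\lfloor d\rfloor$ and $r=\lfloor p/(2K)\rfloor\ge\sqrt p/4$. Write $\Theta=I-\eta A$, where $A$ is the adjacency matrix of a graph of maximum degree $K$. The sample size condition gives $K\eta^q\le1/2$. Since $y\mapsto y^q$ is subadditive and the entries of $A^\ell$ are non-negative integers,
$$\sum_i|\Sigma_{ij}|^q\le\sum_{\ell\ge0}\eta^{q\ell}\sum_i(A^\ell)_{ij}\le\sum_{\ell\ge0}(K\eta^q)^\ell\le2\le s .$$
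So the family lies in $\mathcal G_q(k,s)$, and Lemma 2 gives $ck\log p/n$. ∎
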